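# Infinite Divisibility of an Extended Gamma Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine when the extended Gamma distribution, with density proportional to $t^{\alpha-1}\exp(-t-2\gamma\sqrt t)$ on $(0,\infty)$, is infinitely divisible. For $\gamma\ge0$ it always is, by a theorem of Bondesson. For $\gamma<0$ we show that it is infinitely divisible if and only if $\alpha\ge1/4$, and that below this threshold it has no convolution root of any order $n\ge2$. Sufficiency comes from a new criterion: a density proportional to $t^{\alpha-1}\exp(-t+\phi(\sqrt t))$ is infinitely divisible whenever $\alpha\ge1/4$ and $\phi$ is the Laplace exponent of a generalized Gamma convolution. The square root is critical as well. For $c>0$, $0<\rho<1$ and $\alpha\ge1/4$, the density proportional to $t^{\alpha-1}\exp(-t+ct^\rho)$ is infinitely divisible if and only if $\rho\le1/2$.

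**Keywords and phrases:** Extended Gamma distribution, infinite divisibility, parabolic cylinder function, positive real function, Thorin–Bernstein function.

## 1. Introduction

This paper asks whether the distribution with density

$$f(t\,|\,\alpha,\gamma):=\frac{1}{2Z(\alpha,\gamma)}\,t^{\alpha-1}\exp\big(-t-2\gamma\sqrt t\,\big),\qquad t>0,\tag{1.1}$$

is infinitely divisible. The parameters are $\alpha>0$ and $\gamma\in\mathbb R$, and

$$Z(\alpha,\gamma):=\int_0^\infty x^{2\alpha-1}\exp(-x^2-2\gamma x)\,dx.\tag{1.2}$$

Liu, Wichura and Drton (2012) call (1.1) an extended Gamma distribution, since $\gamma=0$ gives the Gamma distribution with shape $\alpha$. A Gamma variable can be split into any number of independent and identically distributed summands. We show that the extension keeps this property exactly when $\gamma\ge0$ or $\alpha\ge1/4$.

Section 1.1 gives the background and explains why the standard criteria do not reach the case $\gamma<0$. Section 1.2 states the results, which cover a much larger class of densities, and Section 1.3 describes the proofs.

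### 1.1. Motivation

The density (1.1) arises in the alternative $t$-distribution of Finegold and Drton (2011) as the conditional density of a rescaled Gamma divisor. There $\alpha>1/2$, and $\gamma$ can have either sign. Liu, Wichura and Drton (2012) simulate from (1.1) on both the original scale and the square-root scale. Later work has favored the square-root scale, where the distribution is called modified half-normal (Sun, Kong and Pal, 2023; Gao and Wang, 2025). On that scale our question has a trivial negative answer, because the tail is too light for an infinitely divisible law on $[0,\infty)$.

On the original scale the sign of $\gamma$ matters. For $\gamma\ge0$, the density (1.1) is hyperbolically completely monotone, that is, a limit of functions $Ct^{a-1}\prod_i(1+c_it)^{-\beta_i}$ with $c_i,\beta_i>0$. Every such density defines a generalized Gamma convolution, and so is self-decomposable and infinitely divisible (Bondesson, 1992, Chapter 5).

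For $\gamma<0$, the factor multiplying the Gamma density grows. We will see that the distribution is then never self-decomposable, so Bondesson's theorem cannot apply. Two other general criteria cover log-convex densities (Steutel and van Harn, 2004, Chapter III) and scale mixtures of Gamma densities with shape 2 (Kristiansen, 1994). They require $f(t)$ and $f(t)/t$, respectively, to be log-convex, whereas both functions are strictly log-concave for large $t$.

Many individual distributions have been handled by representing quotients of special functions as Stieltjes transforms; see Ismail and Kelker (1979) and Baricz et al. (2024). The closest classical relative of our case is the noncentral chi-square distribution, whose density has a similar growing factor but whose Laplace transform is elementary. We know of no earlier treatment of the infinite divisibility of (1.1) with $\gamma<0$.

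**Example 1.1.** Let $\mathbf N\sim\mathcal N_d(\boldsymbol\mu,\boldsymbol\Sigma)$ with $\boldsymbol\Sigma$ positive definite. For a unit vector $\mathbf u$, put $a:=\mathbf u^\top\boldsymbol\Sigma^{-1}\mathbf u/2$. Given $\mathbf N/\|\mathbf N\|=\mathbf u$, the variable $a\|\mathbf N\|^2$ has density (1.1) with

$$\alpha=\frac d2,\qquad\gamma=-\frac{\mathbf u^\top\boldsymbol\Sigma^{-1}\boldsymbol\mu}{2\sqrt a}.$$

Our result therefore shows that the squared length of a nondegenerate normal vector is infinitely divisible conditionally on its direction. For $d=1$, it says that the square of a normal variable conditioned to be positive is infinitely divisible, whatever the mean.

### 1.2. Three results

Let $\mathcal L$ be the Laplace transform of a distribution on $[0,\infty)$. The distribution has a *convolution power of order* $p>0$ if $\mathcal L^p$ is also the Laplace transform of a distribution on $[0,\infty)$. Integer orders always exist, and infinite divisibility means that all orders exist.

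**a) The extended Gamma distribution.** Let $\gamma<0$. If $\alpha\ge1/4$, then (1.1) is the law of a Gamma variable plus an independent compound Poisson variable, and its Lévy density is given by an explicit series. If $\alpha<1/4$, then only the convolution powers of integer order exist. In particular, (1.1) is then not even the law of a sum of two independent and identically distributed variables. See Theorem 4.1.

**b) Gamma densities with growing weights.** Let $\mathcal T$ be the class of functions

$$\phi(x)=bx+\int_{(0,\infty)}\log\Big(1+\frac x\xi\Big)\,U(d\xi),\tag{1.3}$$

where $b\ge0$, $U$ is a positive measure, and $0<\phi(1)<\infty$. These are the nonzero Thorin–Bernstein functions that vanish at 0, or equivalently the nonzero Laplace exponents of generalized Gamma convolutions (Schilling, Song and Vondraček, 2012, Chapter 8). Bondesson's theorem applies to densities proportional to $t^{\alpha-1}\exp(-t-\phi(\sqrt t))$. We reverse the sign and consider

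$$f_{\alpha,\phi}(t)\ \propto\ t^{\alpha-1}\exp\big(-t+\phi(\sqrt t\,)\big),\qquad t>0.\tag{1.4}$$

Theorem 3.2 shows that $f_{\alpha,\phi}$ is infinitely divisible for every $\phi\in\mathcal T$ and every $\alpha\ge1/4$. For such $\alpha$ this covers, for instance, all densities proportional to

$$t^{\alpha-1}e^{-t}\prod\nolimits_{i=1}^n\big(1+c_i\sqrt t\,\big)^{\beta_i},\qquad c_i,\beta_i>0.$$

By a), the constant $1/4$ cannot be lowered. For $\alpha<1/4$, the density $f_{\alpha,\phi}$ either is infinitely divisible or has only integer convolution powers, and the zeros of its Laplace transform decide which.

**c) Exponents other than the square root.** Consider densities proportional to $t^{\alpha-1}\exp(-t+ct^\rho)$ with $c>0$ and $0<\rho<1$. Theorem 5.1 shows that they are never infinitely divisible when $\rho>1/2$. When $\rho\le1/2$, they are infinitely divisible for $\alpha\ge\min(\rho,1/4)$, but not for $\alpha$ close enough to 0.

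### 1.3. Outline of the paper

Section 2 proves an inequality which shows that, for $\alpha\ge1/4$, the Laplace transform of (1.4) has no zeros in its half-plane of convergence. Absence of zeros is necessary for infinite divisibility, but in general it is not sufficient. Section 3 shows that it is sufficient within the class (1.4). Section 4 exhibits zeros for the extended Gamma distribution with $\gamma<0$ and $\alpha<1/4$, which completes the classification. Section 5 deals with other exponents, and Section 6 lists what remains open.

## 2. Zeros of the Laplace transform

Write $\mathbb H:=\{w:\operatorname{Re}w>0\}$ and $\mathcal Q:=\{w\in\mathbb H:\operatorname{Im}w>0\}$. Powers and logarithms take their principal values unless stated otherwise, and $C$ denotes a constant that may change from line to line. Let $V_\alpha$ be a Gamma variable with shape $\alpha$ and scale 1.

Call a function $\phi$ *admissible* if it is holomorphic on $\mathbb H$, real on $(0,\infty)$, and satisfies $|\phi(x)|+|x\phi'(x)|\le C(1+|x|)$ on $\mathbb H$. For $\phi\in\mathcal T$ we have

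$$x\phi'(x)=bx+\int\frac{x}{x+\xi}\,U(d\xi).\tag{2.1}$$

The bound $|x+\xi|\ge(|x|+\xi)/\sqrt2$, integration along rays, and concavity of $\phi$ on $(0,\infty)$ give

$$\max\big(|\phi(x)|,|x\phi'(x)|\big)\le\sqrt2\,\phi(|x|)\le\sqrt2\,\phi(1)(1+|x|),\qquad x\in\mathbb H.\tag{2.2}$$

Thus members of $\mathcal T$, and differences of such members, are admissible.

For admissible $\phi$ and $w\in\mathbb H$, put $X:=\sqrt{wV_\alpha}$ and

$$Y_\alpha(w):=E\big(e^{\phi(X)}\big),\qquad M_\alpha(w):=E\big(Xe^{\phi(X)}\big).\tag{2.3}$$

Note that $|\arg X|<\pi/4$. Both functions are holomorphic on $\mathbb H$ and positive on $(0,\infty)$. A change of variables for real $w$, followed by analytic continuation, gives

$$\int_0^\infty t^{\alpha-1}\exp\big(\phi(\sqrt t\,)-t/w\big)\,dt=\Gamma(\alpha)\,w^\alpha Y_\alpha(w).\tag{2.4}$$

Hence (1.4) has Laplace transform

$$\mathcal L(\lambda)=(1+\lambda)^{-\alpha}\,\frac{Y_\alpha\big(1/(1+\lambda)\big)}{Y_\alpha(1)},\qquad\operatorname{Re}\lambda>-1.\tag{2.5}$$

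Differentiating (2.4) yields the recurrence

$$\alpha Y_{\alpha+1}(w)=\alpha Y_\alpha(w)+wY_\alpha'(w).\tag{2.6}$$

For $\phi\in\mathcal T$ we also have

$$Y_\alpha(w)\to1\ \text{ as }w\to0\text{ in }\mathbb H,\qquad\log Y_\alpha(R)=O(R)\ \text{ as }R\to\infty.\tag{2.7}$$

The first statement follows from (2.2) by dominated convergence. The second follows from (2.2) and the inequality $C\sqrt{RV_\alpha}\le(V_\alpha+C^2R)/2$.

A function $F$ is *positive real* if it is holomorphic on $\mathbb H$, real on $(0,\infty)$, and has $\operatorname{Re}F\ge0$ on $\mathbb H$. By Cauer (1932), such a function has the form

$$F(x)=ax+\int_{[0,\infty)}\frac{x}{x^2+u^2}\,\tau(du)\tag{2.8}$$

with $a\ge0$ and a positive measure $\tau$ satisfying $\int(1+u^2)^{-1}\tau(du)<\infty$. It follows that $\operatorname{Im}(xF(x))\ge0$ on $\mathcal Q$. It also follows that, for $x,y\in\mathbb H$,

$$\frac{F(x)+F(y)}{x+y}=a+\frac12\int\Big[\frac1{(x+iu)(y-iu)}+\frac1{(x-iu)(y+iu)}\Big]\tau(du).\tag{2.9}$$

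The next theorem is the source of the constant $1/4$. When $\phi$ is linear, $Y_\alpha$ solves a second order differential equation, and its zeros can be studied with the classical Green's transform (Hille, 1976, Chapter 11). The proof below adapts that idea to a setting with no differential equation. As in Bondesson's work, we write the product of a transform and a conjugate transform as a double integral.

**Theorem 2.1.** *Let $\alpha\ge1/4$, let $\phi$ be admissible, and suppose that*

$$F(x):=2\alpha-\tfrac12+x\phi'(x)$$

*is positive real. Define $X$, $Y_\alpha$ and $M_\alpha$ as in (2.3).*

*(i) For every $w\in\mathbb H$,*

$$\operatorname{Re}\frac{M_\alpha(w)\overline{Y_\alpha(w)}}{w}\ \ge\ \operatorname{Re}\Big(\frac1w\Big)\int_0^\infty\Big|E\big(Xe^{\phi(X)-\lambda X}\big)\Big|^2d\lambda\ >\ 0.\tag{2.10}$$

*(ii) The function $Y_\alpha$ has no zeros in $\mathbb H$, and $\operatorname{Im}(M_\alpha/Y_\alpha)\ge0$ on $\mathcal Q$.*

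*Proof.* (i) Fix $w$ and put $s:=1/w$. The function $N(\lambda):=E(Xe^{\phi(X)-\lambda X})$ is entire. It is not identically zero, because $N(\lambda/\sqrt w)$ is the Laplace transform of a nonzero complex measure. This gives the strict inequality in (2.10).

For the other inequality, suppose first that $\alpha>1/4$. Let $V$ and $V'$ be independent copies of $V_\alpha$, and put

$$x:=\sqrt{wV},\qquad y:=\sqrt{\bar wV'},\qquad\Psi:=\frac{e^{\phi(x)+\phi(y)}}{x+y}.$$

Thus $x$ and $\bar y$ are independent copies of $X$. The sum $S:=V+V'$ is Gamma with shape $2\alpha$ and is independent of $V/S$. Since

$$\operatorname{Re}(x+y)\ge(|x|+|y|)/\sqrt2\ge\sqrt{|w|S/2},\tag{2.11}$$

we have $|\Psi|\le CS^{-1/2}e^{C\sqrt S}$.

With $V/S$ held fixed, $x$ and $y$ are constant multiples of $\sqrt S$. Therefore

$$\frac{d}{dS}\big(S^{2\alpha}e^{-S}\Psi\big)=S^{2\alpha-1}e^{-S}\Big(\frac{F(x)+F(y)}2-S\Big)\Psi.$$

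Because $2\alpha>1/2$, the right side is integrable, uniformly in $V/S$, and $S^{2\alpha}e^{-S}\Psi$ vanishes at $0$ and $\infty$. Integrating over $S$ and then over $V/S$ gives

$$E(S\Psi)=\tfrac12E\big[(F(x)+F(y))\Psi\big].$$

Now

$$S=sx^2+\bar sy^2=(sx+\bar sy)(x+y)-2\operatorname{Re}(s)\,xy.$$

Substituting this and using independence, we obtain

$$2\operatorname{Re}\big(sM_\alpha\overline{Y_\alpha}\,\big)=2\operatorname{Re}(s)\,E(xy\Psi)+\tfrac12E\big[(F(x)+F(y))\Psi\big].\tag{2.12}$$

We evaluate the two terms on the right. Writing $1/(x+y)=\int_0^\infty e^{-\lambda(x+y)}d\lambda$ gives

$$E(xy\Psi)=\int_0^\infty|N(\lambda)|^2\,d\lambda,$$

where (2.11) justifies the interchange of integrals. By (2.9),

$$E\big[(F(x)+F(y))\Psi\big]=a|Y_\alpha|^2+\frac12\int\bigg[\Big|E\frac{e^{\phi(X)}}{X+iu}\Big|^2+\Big|E\frac{e^{\phi(X)}}{X-iu}\Big|^2\bigg]\tau(du)\ge0.$$

To justify this second interchange, replace each term on the right of (2.9) by its modulus. By the Cauchy–Schwarz inequality and (2.9) at the pairs $(x,\bar x)$ and $(\bar y,y)$, the result is at most

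$$\Big(\frac{\operatorname{Re}F(x)}{\operatorname{Re}x}\cdot\frac{\operatorname{Re}F(y)}{\operatorname{Re}y}\Big)^{1/2}\le C\big(1+|x|^{-1/2}\big)\big(1+|y|^{-1/2}\big).$$

This suffices because $E\big(V^{-1/4}e^{C\sqrt V}\big)<\infty$ for $\alpha>1/4$. So (2.12) implies (2.10).

If $\alpha=1/4$, the hypothesis also holds with $\alpha+\varepsilon$ in place of $\alpha$. The quantities $Y_\alpha(w)$, $M_\alpha(w)$ and $N(\lambda)$ are continuous in $\alpha$, so we may let $\varepsilon\downarrow0$ and apply Fatou's lemma.

(ii) By (i), $Y_\alpha$ does not vanish and $M_\alpha(w)/(wY_\alpha(w))$ is positive real. The first consequence of (2.8) now gives the claim. □

For $\phi\in\mathcal T$, the function (2.1) is positive real. Hence Theorem 2.1 applies to every $\phi\in\mathcal T$ and every $\alpha\ge1/4$. The following standard lemma shows why zeros matter.

**Lemma 2.1.** *Let $\mathcal L$ be the Laplace transform of a distribution on $[0,\infty)$. Suppose that $\mathcal L$ converges for $\operatorname{Re}\lambda>-1$ and has a zero of multiplicity $m$ there. If the convolution power of order $p$ exists, then $pm$ is an integer.*

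*Proof.* Let $K$ be the Laplace transform of that power. The function $\mathcal L^p$ is real analytic on $(-1,\infty)$. A finite abscissa of convergence of the Laplace transform of a positive measure is a singular point of the transform (Widder, 1941, Chapter II, Theorem 5b). Hence $K$ converges for $\operatorname{Re}\lambda>-1$, and $K'/K=p\,\mathcal L'/\mathcal L$ there as meromorphic functions. At the given zero, the left side has an integer residue and the right side has residue $pm$. □

## 3. Infinite divisibility in the absence of zeros

Throughout this section, $\phi\in\mathcal T$. When $Y_\alpha$ has no zeros in $\mathbb H$, put

$$D_\alpha(w):=\frac{wY_\alpha'(w)}{Y_\alpha(w)}=\frac{E\big(X\phi'(X)e^{\phi(X)}\big)}{2Y_\alpha(w)}.\tag{3.1}$$

This function is positive on $(0,\infty)$, and $D_\alpha(0+)=0$ by (2.2). The Lévy measure will come from the sign of its imaginary part. We first determine that sign for $\alpha\ge3/4$. We then pass from $\alpha+1$ down to $\alpha$ by following a phase along rays, in the manner of Prüfer's method in oscillation theory.

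**Theorem 3.1.** *Let $\phi\in\mathcal T$ and $\alpha>0$. If $Y_\alpha$ has no zeros in $\mathbb H$, then $\operatorname{Im}D_\alpha>0$ on $\mathcal Q$.*

*Proof.* Since $D_\alpha$ is not constant, the open mapping theorem reduces the claim to $\operatorname{Im}D_\alpha\ge0$.

Suppose first that $\alpha\ge3/4$. For $\xi>0$, the function $\phi_\xi(x):=\phi(x)-\log(1+x/\xi)$ is admissible, and

$$2\alpha-\tfrac12+x\phi_\xi'(x)=2\alpha-\tfrac32+x\phi'(x)+\frac{\xi}{x+\xi}$$

is positive real. By Theorem 2.1, the ratio

$$m_\xi(w):=\frac{E\big(Xe^{\phi_\xi(X)}\big)}{E\big(e^{\phi_\xi(X)}\big)}$$

is well defined and has nonnegative imaginary part on $\mathcal Q$. Since $e^{\phi(X)}=(1+X/\xi)e^{\phi_\xi(X)}$ and $Y_\alpha\ne0$, we have $m_\xi+\xi\neq0$ and

$$\frac1{Y_\alpha}E\Big(\frac{X}{X+\xi}\,e^{\phi(X)}\Big)=\frac{m_\xi}{m_\xi+\xi}.$$

Insert (2.1) into (3.1). Fubini's theorem applies because $\int|X/(X+\xi)|\,U(d\xi)\le\sqrt2\,\phi(|X|)$, and it gives

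$$2D_\alpha=b\,\frac{M_\alpha}{Y_\alpha}+\int\frac{m_\xi}{m_\xi+\xi}\,U(d\xi).$$

Every term has nonnegative imaginary part on $\mathcal Q$, as required.

Now let $\alpha>0$ be arbitrary. By Theorem 2.1 and the case just treated, $Y_{\alpha+1}$ has no zeros in $\mathbb H$ and $\operatorname{Im}D_{\alpha+1}>0$ on $\mathcal Q$. Let $G$ be the holomorphic logarithm of $Y_{\alpha+1}/Y_\alpha$ on $\mathbb H$ that is real on $(0,\infty)$. By (2.7), $G(w)\to0$ as $w\to0$. By (2.6),

$$D_\alpha=\alpha(e^G-1).\tag{3.2}$$

It therefore suffices to show that $\omega:=\operatorname{Im}G$ lies in $[0,\pi]$ on $\mathcal Q$. Taking imaginary parts in $wG'=D_{\alpha+1}-D_\alpha$ gives, for $w=Re^{i\theta}\in\mathcal Q$,

$$R\,\frac{\partial\omega}{\partial R}=\operatorname{Im}D_{\alpha+1}-\alpha|e^G|\sin\omega\ >\ -\alpha|e^G|\sin\omega.\tag{3.3}$$

Suppose that $\omega$ is negative somewhere on a ray. Then there is an interval $(R_1,R_2)$, with $R_1\ge0$, on which $-\pi<\omega<0$ and for which $\omega\to0$ as $R\downarrow R_1$. This is impossible, since (3.3) makes $\omega$ increasing on that interval. So $\omega\ge0$ on $\mathcal Q$.

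Next suppose that $\omega(R_0e^{i\theta})>\pi$ for some $R_0>0$ and $\theta\in(0,\pi/2)$. By (3.3), $\partial\omega/\partial R>0$ wherever $\omega=\pi$. Hence $\omega(Re^{i\theta})>\pi$ for all $R\ge R_0$. Put $\kappa:=\pi/\theta>2$, and consider

$$J(w):=G(w)-\log\big(1+(w/R_0)^\kappa\big)$$

on the sector $0<\arg w<\theta$. Inside the sector, the imaginary part of the logarithm lies in $(0,\pi)$. Its boundary value is $\pi$ on the part of the ray $\arg w=\theta$ beyond $R_0$. It is 0 on the rest of that ray and on the positive axis.

Thus $\operatorname{Im}J$ is harmonic and bounded below, with nonnegative boundary values except possibly at $0$, $R_0e^{i\theta}$ and $\infty$. Finitely many exceptional points do not affect the minimum principle for such a function, so $\operatorname{Im}J\ge0$ in the sector.

Since $J$ is holomorphic near $(0,\infty)$ and real there, the Cauchy–Riemann equations give $J'(R)\ge0$ for $R>0$. As $J(0+)=0$, we get $J(R)\ge0$. By (3.2), this says that $D_\alpha(R)\ge\alpha(R/R_0)^\kappa$. Integration yields

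$$\log Y_\alpha(R)\ge\frac\alpha\kappa\Big(\frac R{R_0}\Big)^\kappa,$$

which contradicts (2.7). Hence $\omega\le\pi$ on $\mathcal Q$. □

**Theorem 3.2.** *Let $\phi\in\mathcal T$ and $\alpha>0$. Define $f_{\alpha,\phi}$ by (1.4) and $Y_\alpha$ by (2.3).*

*(i) Suppose that $Y_\alpha$ has no zeros in $\mathbb H$, as is always the case when $\alpha\ge1/4$. Then $f_{\alpha,\phi}$ is infinitely divisible. Its Laplace transform is*

$$\mathcal L(\lambda)=\exp\Big(-\int_0^\infty(1-e^{-\lambda t})\,\frac{\alpha+\psi(t)}{t}\,e^{-t}\,dt\Big),\qquad\lambda\ge0,\tag{3.4}$$

*where, for a positive measure $\sigma$ on $(0,\infty)$ with $\int\log(1+u^{-2})\,\sigma(du)<\infty$,*

$$\psi(t)=\int\big(1-\cos(t/u)\big)\,\sigma(du)\ \ge\ 0.\tag{3.5}$$

*(ii) If $Y_\alpha$ has a zero in $\mathbb H$, then $f_{\alpha,\phi}$ has convolution powers of integer order only.*

*(iii) In neither case is $f_{\alpha,\phi}$ self-decomposable.*

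*Proof.* (i) The statement about $\alpha\ge1/4$ is Theorem 2.1. By Theorem 3.1, the function $z\mapsto D_\alpha(\sqrt z)$ maps the upper half-plane into itself. It is also holomorphic off $(-\infty,0]$, positive on $(0,\infty)$, and zero at $0+$. These properties make it a complete Bernstein function with no constant term (Schilling, Song and Vondraček, 2012, Theorem 6.2). That is,

$$D_\alpha(w)=aw^2+\int_{(0,\infty)}\frac{w^2}{w^2+u^2}\,\sigma(du)$$

for some $a\ge0$ and some positive measure $\sigma$. Dividing by $w$ and integrating from 0 gives

$$\log Y_\alpha(w)=\frac{aw^2}2+\frac12\int\log\Big(1+\frac{w^2}{u^2}\Big)\sigma(du),\qquad w>0.$$

By (2.7), $a=0$. Taking $w=1$ gives the integrability condition on $\sigma$, and that condition makes $\psi$ continuous with $\psi(0)=0$. Since

$$\int_0^\infty e^{-st}\,\frac{1-\cos(t/u)}t\,dt=\frac12\log\Big(1+\frac1{s^2u^2}\Big),$$

Tonelli's theorem shows that

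$$\log Y_\alpha(1/s)=\int_0^\infty e^{-st}\,\frac{\psi(t)}t\,dt,\qquad s>0.\tag{3.6}$$

Combining (2.5), (3.6) and the identity $\log(1+\lambda)=\int_0^\infty(1-e^{-\lambda t})e^{-t}\,dt/t$ gives (3.4).

(ii) If $Y_\alpha(w_0)=0$, then $w_0Y_\alpha'(w_0)=\alpha Y_{\alpha+1}(w_0)$ by (2.6), and this is nonzero by Theorem 2.1. So the zero is simple. Apply (2.5) and Lemma 2.1 with $m=1$.

(iii) A self-decomposable law on $[0,\infty)$ is infinitely divisible, with Lévy density $k(t)/t$ for a nonincreasing function $k$ (Steutel and van Harn, 2004, Chapter V). We would therefore be in case (i), with $(\alpha+\psi(t))e^{-t}\le\alpha$ for all $t$. By (3.6),

$$\log Y_\alpha(1/s)\le\alpha\log\frac{s}{s-1}=O(1/s)\qquad\text{as }s\to\infty.$$

But for $s\ge1$, Jensen's inequality and concavity of $\phi$ give

$$\log Y_\alpha(1/s)\ge E\phi\big(\sqrt{V_\alpha/s}\,\big)\ge s^{-1/2}E\phi\big(\sqrt{V_\alpha}\,\big).$$

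The two bounds are incompatible. □

In case (i), the measure $\psi(t)e^{-t}\,dt/t$ has total mass $\log Y_\alpha(1)$, by (3.6). A draw from $f_{\alpha,\phi}$ is thus distributed as $V_\alpha$ plus an independent compound Poisson sum whose expected number of terms is $\log Y_\alpha(1)$.

## 4. The threshold for the extended Gamma distribution

For $\gamma<0$, the density (1.1) is $f_{\alpha,\phi}$ with $\phi(x)=2|\gamma|x$. The integral (1.2) is entire in its second argument, and

$$Y_\alpha(w)=\frac{2Z\big(\alpha,\gamma\sqrt w\,\big)}{\Gamma(\alpha)}.\tag{4.1}$$

The magnitude of $\gamma$ only rescales $w$. So we need to know whether $Z(\alpha,-\sqrt w)$ vanishes somewhere in $\mathbb H$.

Up to elementary factors, $Z(\alpha,\cdot\,)$ is a parabolic cylinder function. The asymptotic theory of the zeros of these functions is classical; see Olver (1959) and Dunster et al. (2024). We include a short derivation of the one fact that we need.

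**Lemma 4.1.** *Fix $\alpha>0$. For all large integers $n$, the function $w\mapsto Z(\alpha,-\sqrt w)$ has a zero $w_n$ such that $\operatorname{Im}w_n=2\pi n+O(1)$ and*

$$\operatorname{Re}w_n=\Big(\frac12-2\alpha\Big)\log(2\pi n)-\log\frac{4^\alpha\sqrt\pi}{\Gamma(2\alpha)}+o(1).\tag{4.2}$$

*Proof.* Put $r:=2\alpha$, and let $\pi/8\le\arg z\le3\pi/8$. Integrate $x^{r-1}\exp(-x^2+2zx)$ over the real line, taking $\arg x=\pi$ for $x<0$. Moving the contour up to $z+\mathbb R$ gives

$$Z(\alpha,-z)-e^{i\pi r}Z(\alpha,z)=e^{z^2}\int_{-\infty}^\infty(z+v)^{r-1}e^{-v^2}\,dv.$$

For $|z|\ge1$ we have $\sin(\pi/8)\le|1+v/z|\le1+|v|$. By dominated convergence, the right side is $\sqrt\pi\,z^{r-1}e^{z^2}(1+o(1))$ as $z\to\infty$. The bound $|1-e^{-x^2}|\le x^2$ in (1.2) gives $Z(\alpha,z)=\Gamma(r)(2z)^{-r}(1+o(1))$. Both estimates are uniform in the sector. With $w=z^2$, we conclude that

$$\frac{Z(\alpha,-\sqrt w\,)}{e^{i\pi r}Z(\alpha,\sqrt w\,)}=1+Ke^ww^{r-1/2}\big(1+o(1)\big),\qquad K:=\frac{2^r\sqrt\pi\,e^{-i\pi r}}{\Gamma(r)}.$$

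Now set $w=2\pi in+(\tfrac12-r)\log(2\pi n)+\zeta$. As $n\to\infty$, the right side converges, locally uniformly in $\zeta\in\mathbb C$, to $1+Ki^{\,r-1/2}e^\zeta$. This limit has a zero with real part $-\log|K|$, and Hurwitz's theorem completes the proof. □

**Theorem 4.1.** *Let $\alpha>0$ and $\gamma\in\mathbb R$, and define $f(\,\cdot\,|\,\alpha,\gamma)$ by (1.1).*

*(i) The distribution is infinitely divisible if and only if $\gamma\ge0$ or $\alpha\ge1/4$. It is self-decomposable if and only if $\gamma\ge0$.*

*(ii) If $\gamma<0$ and $\alpha<1/4$, then it has convolution powers of integer order only.*

*(iii) If $\gamma<0$ and $\alpha\ge1/4$, then its Lévy density is $(\alpha+\psi(t))e^{-t}/t$, where*

$$\psi(t)=\sum_{n=1}^\infty\frac{\kappa_n\,\big(2|\gamma|\sqrt t\,\big)^n}{n!\,\Gamma(n/2)}\ \ge\ 0\tag{4.3}$$

*and $\kappa_n$ is the $n$th cumulant of $\sqrt{V_\alpha}$.*

*Proof.* (i) and (ii) For $\gamma\ge0$, use Bondesson's theorem as quoted in Section 1.1. Let $\gamma<0$. Part (iii) of Theorem 3.2 rules out self-decomposability, and part (i) gives infinite divisibility for $\alpha\ge1/4$. If $\alpha<1/4$, then $\operatorname{Re}w_n\to\infty$ in (4.2). By (4.1), $Y_\alpha$ then has zeros in $\mathbb H$, and part (ii) of Theorem 3.2 applies.

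(iii) The cumulant generating function of $\sqrt{V_\alpha}$ is holomorphic near 0. Hence, for large $s$,

$$\log Y_\alpha(1/s)=\sum_{n=1}^\infty\frac{\kappa_n(2|\gamma|)^n}{n!}\,s^{-n/2},$$

with absolute convergence. Write $s^{-n/2}=\int_0^\infty e^{-st}t^{n/2-1}\,dt/\Gamma(n/2)$, interchange the sum and the integral, and compare with (3.6). Uniqueness of Laplace transforms and continuity give the equality in (4.3), and (3.5) gives the sign. □

**Remark 4.1.** The inequality in (4.3) does not hold term by term. If all the cumulants were nonnegative, Pringsheim's theorem would make the cumulant generating function entire. Then $Z(\alpha,\cdot\,)$ would have no zeros at all, contrary to Lemma 4.1.

**Remark 4.2.** Formula (4.2) suggests that the threshold would be hard to locate numerically. For $\alpha=0.24$, its two main terms balance only when $2\pi n$ is about $2\times10^6$.

## 5. Exponents other than the square root

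Let $c>0$ and $0<\rho<1$, and put

$$L(s):=\int_0^\infty t^{\alpha-1}\exp(ct^\rho-st)\,dt,\qquad s\in\mathbb H.\tag{5.1}$$

The density proportional to $t^{\alpha-1}\exp(-t+ct^\rho)$ has Laplace transform $L(1+\lambda)/L(1)$. Changing $c$ rescales $s$ and multiplies $L$ by a constant, so the existence of a zero in $\mathbb H$ does not depend on $c$.

Set

$$\beta:=\frac\rho{1-\rho},\qquad\zeta:=(c\rho)^{1/(1-\rho)}s^{-\beta},\qquad\eta(v):=v-1-\frac{v^\rho-1}\rho.$$

The function $\eta$ decreases from $1/\beta$ to 0 on $(0,1]$, and increases to $\infty$ on $[1,\infty)$. For $s>0$, the substitution $t=\zeta v/s$ gives

$$L(s)=(c\rho/s)^{\alpha/(1-\rho)}\,e^{\zeta/\beta}\int_0^\infty v^{\alpha-1}e^{-\zeta\eta(v)}\,dv.\tag{5.2}$$

**Theorem 5.1.** *For $\alpha>0$, $c>0$ and $0<\rho<1$, consider the distribution with density proportional to $t^{\alpha-1}\exp(-t+ct^\rho)$ on $(0,\infty)$.*

*(i) If $\rho>1/2$, then it is not infinitely divisible.*

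*(ii) If $\rho\le1/2$ and $\alpha\ge\min(\rho,1/4)$, then it is infinitely divisible.*

*(iii) For each $\rho\le1/2$ there is an $\alpha_0(\rho)>0$ such that, for all $\alpha<\alpha_0(\rho)$ and all $c>0$, it has convolution powers of integer order only.*

*Proof.* (i) By Lemma 2.1, it is enough to show that $L$ has a zero in $\mathbb H$. Suppose it has none. Then the functions

$$u_n(s):=n^{-\beta}\log|L(s/n)|$$

are harmonic on $\mathbb H$. Laplace's method in (5.2) shows that $s^\beta\log L(s)$ tends to a limit $A>0$ as $s\downarrow0$. Since $|L(s)|\le L(\operatorname{Re}s)$, the $u_n$ are locally uniformly bounded above, and $u_n(1)\to A$. By Harnack's inequality, a subsequence converges locally uniformly to a harmonic function $u$ with $u(1)=A$.

Because $\rho>1/2$, we can choose $\chi\in(\pi/(2\rho),\pi)$. Let $s$ lie in the nonempty open sector $-\pi/2<\arg s<\pi/2-\chi$. Then $\operatorname{Re}(st)>0$ for $0\le\arg t\le\chi$, so the path in (5.1) may be rotated to the ray $\arg t=\chi$. On that ray $\operatorname{Re}t^\rho=|t|^\rho\cos(\rho\chi)<0$. By dominated convergence,

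$$L(s/n)\to\int_0^{\infty e^{i\chi}}t^{\alpha-1}e^{ct^\rho}\,dt=\frac{e^{i\alpha\chi}\,\Gamma(\alpha/\rho)}{\rho\,(-ce^{i\rho\chi})^{\alpha/\rho}}\ne0.$$

Thus $u$ vanishes on an open set, and hence on all of $\mathbb H$. This contradicts $u(1)=A$.

(ii) The function $\phi(x)=cx^{2\rho}$ belongs to $\mathcal T$. This is clear for $\rho=1/2$, and otherwise it follows from

$$x^\delta=\frac{\delta\sin(\pi\delta)}\pi\int_0^\infty\log\Big(1+\frac x\xi\Big)\xi^{\delta-1}\,d\xi,\qquad0<\delta<1.$$

By Theorem 3.2, it remains only to show that $L$ has no zeros in $\mathbb H$ when $\rho\le\alpha<1/4$. We use a monotonicity argument that goes back to Pólya (1918).

Since $\beta\le1$, we have $\zeta\in\mathbb H$ whenever $s\in\mathbb H$, and (5.2) extends to such $s$ by analytic continuation. The integral in (5.2) equals $\int_0^\infty e^{-\zeta y}q(y)\,dy$, where

$$q(y):=\sum_{v:\,\eta(v)=y}\frac{v^{\alpha-1}}{|1-v^{\rho-1}|}.$$

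The root $v>1$ increases with $y$, and its contribution is strictly decreasing in $v$ because $\alpha<1$. The root $v<1$ decreases with $y$ and disappears at $y=1/\beta$. Its contribution $v^{\alpha-\rho}/(1-v^{1-\rho})$ is increasing in $v$ because $\alpha\ge\rho$. So $q$ is positive and strictly decreasing.

For real $\zeta$ the integral is positive. For $\zeta=\zeta_1+i\zeta_2$ with $\zeta_2\ne0$, its imaginary part is, up to sign,

$$\int_0^\infty e^{-\zeta_1y}q(y)\sin(|\zeta_2|y)\,dy.$$

This is positive, since each positive half-wave of the sine outweighs the negative one that follows it.

(iii) For $\zeta>0$, let $\mu_{\alpha,\zeta}$ have density proportional to $v^{\alpha-1}e^{-\zeta\eta(v)}$. This is a rescaled version of our distribution with $c=\zeta^{1-\rho}/\rho$. For fixed $\zeta$, it converges to the point mass $\delta_0$ as $\alpha\downarrow0$. For fixed $\alpha$, it converges to $\delta_1$ as $\zeta\to\infty$. By continuity in $\zeta$, we can therefore choose $\zeta(\alpha)$ for all small $\alpha$ so that $\zeta(\alpha)\to\infty$ as $\alpha\downarrow0$ and $\mu_{\alpha,\zeta(\alpha)}$ gives mass $1/2$ to $(0,1/2)$.

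For each $\varepsilon>0$, the mass of $\{v\ge\varepsilon:|v-1|\ge\varepsilon\}$ is exponentially small in $\zeta$ relative to the mass near 1, uniformly in $\alpha\le1$. Hence

$$\mu_{\alpha,\zeta(\alpha)}\to\tfrac12(\delta_0+\delta_1)\qquad\text{as }\alpha\downarrow0.$$

The limit is not infinitely divisible, and the infinitely divisible laws are closed under weak convergence. So $\mu_{\alpha,\zeta(\alpha)}$ fails to be infinitely divisible for all small $\alpha$. By part (i) of Theorem 3.2, $L$ then has a zero in $\mathbb H$ for one value of $c$, and hence for every $c$. Part (ii) of that theorem finishes the proof. □

## 6. Conclusion

The extended Gamma distribution is infinitely divisible except when $\gamma<0$ and $\alpha<1/4$, and in that region it has no convolution roots. In particular, the conditional distributions of the individual divisors in the alternative $t$-model are all infinitely divisible. The result is the extreme case of a criterion for Gamma densities multiplied by a growing weight $\exp\phi(\sqrt t)$ with $\phi\in\mathcal T$. Neither the shape $1/4$ nor the exponent $1/2$ in that criterion can be improved.

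Two questions remain open. For the weights $\exp(ct^\rho)$ with $\rho<1/2$, Theorem 5.1 leaves the range $\alpha_0(\rho)\le\alpha<\min(\rho,1/4)$ undecided. Theorem 3.2 reduces this range to a question about zeros, but we have not shown that the infinitely divisible shapes form an interval. The other question concerns simulation. The rejection samplers of Liu, Wichura and Drton (2012) produce the value at time 1 of the Lévy process described by Theorem 4.1, and it would be useful to have comparable samplers for its other increments.
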